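# Non-stationary Reinforcement Learning with General Risk Measures: Minimax Dynamic Regret, Risk-blind Detection, and a Separation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study drifting episodic Markov decision processes (MDPs) in which returns are ranked by an arbitrary law-invariant, monotone and translation-invariant risk measure $\rho$. Let $\omega_\rho(t)$ be the largest difference in risk between two return distributions whose squared Hellinger distance, multiplied by their $\ell_1$ distance, is at most $t$. With $M$ episodes, $d$ transition parameters and variation budget $B\ge\sqrt{d/M}$, we obtain dynamic regret $\widetilde O(M\omega_\rho(dB/M))$. For every $\rho$, sparse MDPs give a lower bound that matches up to logarithms. One algorithm attains the upper bound for all risk measures without knowing $B$, even if the risk measure changes between episodes. Its estimation, detection and restart rules never use the risk measure. Risk control and the handling of non-stationarity can therefore be designed separately even when the budget is unknown. For coherent risk measures the rate has a closed form. It is of order $\tau^{-2/3}M^{2/3}$ for CVaR at level $\tau$, but $M^{3/4}$ for mean–semideviation.

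## 1 Introduction

A risk-sensitive agent cares about the whole distribution of its return, and often most about its rare outcomes. In a changing environment this creates a conflict. Rare outcomes take many episodes to observe, while a small drift can multiply their probability.

Ding, Jin and Lavaei (2023) began the regret analysis of this problem for the entropic risk measure with parameter $\beta$. Their upper bounds scale as $e^{|\beta|H}$ and their lower bound as $e^{2|\beta|H/3}$. They separate risk control from the handling of non-stationarity when the variation budget is known, but their detector for an unknown budget depends on $\beta$. They name general coherent risk measures and adjustable risk sensitivity as open directions.

A general theory faces three difficulties. (1) A general risk measure has neither a Bellman equation nor an unbiased estimator, so the usual tests on observed rewards do not apply. (2) The best restart period for estimating a probability depends on the size of that probability, and one risk measure may be sensitive to many sizes. (3) Exploration scheduled without knowledge of the risk measure must be affordable under all of them.

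Our contributions are as follows; Table 1 gives examples.

- When the budget is known, we attain regret $\widetilde O(M\omega_\rho(dB/M))$ by forgetting the tails of the return distribution faster than its bulk.
- We attain the same regret without knowing the budget. The risk measure enters only through a final greedy step, and it may change in every episode.
- We prove a matching lower bound for every risk measure on sparse MDPs. We also show that the extra dependence of our bound on the number of states in dense MDPs is unavoidable in general.
- We evaluate the rate for all law-invariant coherent risk measures and for the entropic risk measure.

| Objective | Ding et al. (2023) | This paper |
|---|---|---|
| Any risk measure | not covered | $M\omega_\rho(dB/M)$ |
| CVaR at level $\tau$ | not covered | $H\tau^{-2/3}(dB)^{1/3}M^{2/3}$ |
| Mean–semideviation | not covered | $H(dB)^{1/4}M^{3/4}$ |
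| Entropic | $e^{\lvert\beta\rvert H}H^{5/3}(SAB)^{1/3}M^{2/3}$ | $\frac{e^{2\lvert\beta\rvert H/3}-1}{\lvert\beta\rvert}(dB)^{1/3}M^{2/3}$ |

*Table 1. Upper bounds without knowledge of $B$, omitting logarithms. There are $S$ states, $A$ actions and $H$ steps. Each state–action pair has at most $\Gamma\le S$ successors, and $d=\Gamma SAH$. For $\Gamma=3$ and $dB/M$ small enough, every entry of the last column has a matching lower bound.*

### 1.1 Related work

**Non-stationary RL.** Restarts and sliding windows under a known budget are studied by Besbes et al. (2014), Cheung et al. (2020) and Mao et al. (2021). Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021) remove this knowledge by launching short-lived learners at random times. We use their launch probabilities. Wei and Luo also suggest detecting change through inconsistent confidence sets. These works concern expected rewards.

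**Risk-sensitive RL.** Stationary guarantees are known for the entropic risk (Fei et al. 2020, 2021; Essakine and Vernade 2026), for weighted quantile objectives (Bastani et al. 2022), and for CVaR (Wang et al. 2023; Chen 2026). Under non-stationarity, Alami et al. (2023) treat switching bandits with Lipschitz risk measures, and Wang et al. (2025) treat online optimization with varying CVaR levels. The closest work is Ding et al. (2023). Describing minimax rates by a Hellinger modulus of continuity goes back to Donoho and Liu (1991). Our modulus involves a second distance, which prices the drift.

## 2 Problem formulation

### 2.1 Notations

The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\widetilde O$ also hides powers of $\log(dM)$. We write $D_{\rm H}^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, and $\bar p=\min\{p,1-p\}$ for $p\in[0,1]$. A law is identified with its survival function $F(x)=\Pr(X>x)$.

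### 2.2 Episodic MDP and risk-sensitive objective

There are $S$ states, $A$ actions, $H$ steps and a fixed initial state $s_1$. A *row* is a triple $z=(h,s,a)$. Each row has a known set of at most $\Gamma$ possible successors; one may always take $\Gamma=S$. Put $d=\Gamma SAH$.

A *model* $\theta=(P,r)$ gives each row a distribution $P_z$ on its successors and a reward $r_z\in[0,1]$. Episode $m$ follows an unknown model $\theta^m=(P^m,r^m)$. The learner observes the states it visits and the rewards of the visited rows $z_1,\dots,z_H$. The return is
$$X=\min\Big\{H,\ \sum_h r_{z_h}+Z\Big\},$$
where the terminal payoff $Z\ge0$ has a known law depending on $s_{H+1}$. The model of Ding et al. is the case $Z=0$, $\Gamma=S$.

A policy chooses each action deterministically from the states seen so far in the episode. The learner may select its policy at random. We write $F^{\pi,\theta}$ for the law of $X$, and $F_m^\pi=F^{\pi,\theta^m}$.

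A *risk measure* is a real function $\rho$ of the law of a bounded random variable that is nondecreasing under stochastic dominance and satisfies $\rho(X+c)=\rho(X)+c$. Larger values are better. We assume neither convexity nor continuity. Episode $m$ has a risk measure $\rho_m$, announced when the episode starts. The sequence $(\theta^m,\rho_m)_{m\le M}$ is arbitrary but fixed in advance.

### 2.3 Non-stationarity and variation budget

Define
$$\|\theta-\theta'\|=\sum_{h=1}^H\Big(\max_{s,a}\|P_{h,s,a}-P'_{h,s,a}\|_1+\max_{s,a}|r_{h,s,a}-r'_{h,s,a}|\Big).$$
For an interval $I$ of episodes, let $B(I)=\sum_{m,m+1\in I}\|\theta^{m+1}-\theta^m\|$. The budget $B$ is any upper bound on $B([1,M])$. Let $L$ be one plus the number of times the model changes.

### 2.4 Performance metrics

Let $\operatorname{gap}_m(\pi)=\max_{\pi'}\rho_m(F_m^{\pi'})-\rho_m(F_m^\pi)$. If the learner plays $\pi_m$ in episode $m$, then
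$$\operatorname{D-Regret}(M)=\sum_{m=1}^M\operatorname{gap}_m(\pi_m).$$
Our bounds use the *drift modulus*
$$\omega_\rho(t)=\sup\big\{|\rho(\mu)-\rho(\mu')|:\ \mu,\mu'\text{ laws on }[0,H],\ D_{\rm H}^2(\mu,\mu')\,\|\mu-\mu'\|_1\le t\big\}.$$
Informally, finding one copy of $\mu'$ among $d$ copies of $\mu$ takes $d/D_{\rm H}^2$ episodes. The environment can afford to move that copy every $M\|\mu-\mu'\|_1/B$ episodes. It stays ahead of the learner when $D_{\rm H}^2\|\mu-\mu'\|_1\le dB/M$.

## 3 Restart algorithm with the knowledge of variation budget

### 3.1 Tail-dependent restarts

Heuristically, restarting every $T$ episodes estimates a probability $q$ with error $\sqrt{qd/T}+BT/M$. The best period is proportional to $q^{1/3}$, and so is the resulting error. We therefore split probabilities into levels and give each level its own period.

**Levels.** For $i\ge0$, define
$$\Lambda_i=\{p:8^{-i-1}<\bar p\le8^{-i}\},\qquad \Phi_i(p)=2^i\operatorname{Leb}(\Lambda_i\cap[0,p]),\qquad\Phi=\sum_i\Phi_i .$$
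The function $\Phi$ is continuous and strictly increasing, and
$$\tfrac12\bar p^{-1/3}\le\Phi'(p)\le\bar p^{-1/3}\ \text{ a.e.},\qquad\Phi_i(1)\le2\cdot4^{-i},\qquad\Phi(1)\le2.\tag{1}$$

**Scales.** For the upper bounds we may assume $M=4^N$ with $N\ge1$, by repeating the last episode. For $0\le k\le N$, put
$$T_k=4^{-k}M,\qquad\sigma_k=\sqrt{d/T_k},\qquad\iota=\ln(3dM^7).$$
Cut the episodes into consecutive *$k$-blocks* of length $T_k$. For level $i$, cut each $k$-block into *windows* of length $\max\{1,2^{-i}T_k\}$. Let $I_m^{k,i}$ be the window containing $m$.

**Confidence sets.** Each scale stores some of the past episodes. Among those stored at scale $k$ that lie in $I_m^{k,i}$ and precede $m$, let $n_m^{k,i}(z)$ count the visits to $z$. Let $\widehat P_z$ be the corresponding empirical transition law, and $\widehat r_z$ the last observed reward. The set $\mathcal C_m^{k,i}$ consists of all models such that, for every row with $n_m^{k,i}(z)\ge1$,
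$$n_m^{k,i}(z)\,D_{\rm H}^2(\widehat P_z,P_z)\le9\Gamma\iota\quad\text{and}\quad r_z=\widehat r_z .$$

**Forecasts.** Following Jaksch et al. (2010), we are optimistic over these sets, but we do so separately at each level:
$$\widetilde F_m^{k,\pi}(x)=\Phi^{-1}\Big(\sum_{i\ge0}\Phi_i\Big(\sup_{\theta\in\mathcal C_m^{k,i}}F^{\pi,\theta}(x)\Big)\Big).$$
This function is nonincreasing and right-continuous. It equals $1$ for $x<0$ and $0$ for $x\ge H$, so it is a law on $[0,H]$. Scale $k$ proposes
$$\pi_m^k\in\arg\max_\pi\rho_m(\widetilde F_m^{k,\pi}),\tag{2}$$
with ties broken by a fixed rule.

> **Algorithm 1 (Tail-Restart).**
> 1. Let $k$ be the least scale with $\sigma_k^3\ge dB/M$.
> 2. In each episode $m$, play $\pi_m^k$ and store the episode at scale $k$.

### 3.2 Theoretical results and discussions

**Theorem 3.1.** *If $\rho_m=\rho$ for all $m$ and $\sqrt{d/M}\le B\le M/d$, Algorithm 1 satisfies*
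$$\mathbb E\operatorname{D-Regret}(M)\lesssim\iota^5M\,\omega_\rho(dB/M).$$

The proof is in Appendix A. The windows depend on $B$ but not on $\rho$. Our results are statistical, and we do not claim that (2) can be solved efficiently.

## 4 Adaptive algorithm without the knowledge of variation budget

### 4.1 Risk-blind non-stationarity detection

We occasionally let a scale $k$ audit a scale $j<k$, which has a longer memory. Their disagreement is
$$g_m^{j,k}=\sum_{i:\,2^i\le T_k}2^i\min\big\{\|\theta-\theta'\|:\theta\in\mathcal C_m^{j,i},\ \theta'\in\mathcal C_m^{k,i}\big\}.$$
When the confidence sets are valid, disagreement can only be caused by drift. Conversely, if the auditor is accurate and the two scales agree, then scale $j$ proposes a good policy under whichever risk measure is in force (Lemma A.5).

### 4.2 Multi-scale audits

> **Algorithm 2 (Tail-Audit).** For epochs $n=1,2,\dots$, erase all data and set $c=\lfloor\log_4n\rfloor$. Scale $c$ is active throughout the epoch, and all other scales start inactive. In each episode $m$ of the epoch:
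> 1. For each $k>c$ such that $m$ starts a $k$-block, toss a coin. Scale $k$ is active on this block with probability $2^{c-k}$, and inactive otherwise.
> 2. Draw a label $\xi_m$ uniformly from $\{0,\dots,N\}$. Play $\pi_m^{\xi_m}$ if scale $\xi_m$ is active, and $\pi_m^c$ otherwise.
> 3. Store the episode at all scales $k\ge\xi_m$.
> 4. Raise an *alarm* and end the epoch if, for some active scales $j<k$, the sum of $g^{j,k}$ so far in the current $k$-block exceeds $T_k\sigma_k$.

Step 3 makes information flow in one direction. An auditor sees the data of the scales it audits, but their data are unaffected by whether an audit takes place.

### 4.3 Theoretical results and discussions

**Theorem 4.1 (Separation).** *Let*
$$\sigma_*=\max\Big\{\sqrt{d/M},\ \min\big\{(dB/M)^{1/3},\sqrt{dL/M}\big\}\Big\}.$$
*For every sequence of models and risk measures, Algorithm 2 satisfies*
$$\mathbb E\sum_{m=1}^M\frac{\operatorname{gap}_m(\pi_m)}{\omega_{\rho_m}(\sigma_*^3)}\lesssim\iota^8M.$$
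*In particular, if $B\ge\sqrt{d/M}$, then*
$$\mathbb E\operatorname{D-Regret}(M)\lesssim\iota^8M\max_m\omega_{\rho_m}(dB/M).$$

The proof is in Appendix B. Algorithm 2 knows neither $B$ nor $L$, and it uses the risk measure only in (2). For the expected return, the bound is $\widetilde O\big(H\min\{\sqrt{dLM},(dB)^{1/3}M^{2/3}+\sqrt{dM}\}\big)$, which has the form obtained by Wei and Luo (2021).

## 5 Lower bound

In this section the risk measure is fixed, and the learner may know $B$.

**Theorem 5.1.** *Let $S\ge5$, $A\ge2$, $H\ge4\log_2S$ and $t=SAHB/M\in(0,1]$. For every risk measure $\rho$ and every algorithm, there is an instance with $\Gamma=3$ and budget $B$ on which*
$$\mathbb E\operatorname{D-Regret}(M)\gtrsim\frac{M\,\omega_\rho(t)}{\log(2/t)}.$$

For $B\ge\sqrt{d/M}$, Theorems 4.1 and 5.1 thus determine the minimax regret of every risk measure up to logarithms when $\Gamma\ge3$ is bounded. For general $\Gamma$ they differ by at most $\widetilde O(\Gamma^{1/3})$, by Lemmas E.1 and E.2. The expected return does not need this factor (Mao et al. 2021), but some risk measures do.

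**Theorem 5.2.** *Let $H=3$ and $A=2$. There is a coherent risk measure with $\omega_\rho(t)\lesssim t^{1/3}$ that has the following property. For even $S\ge4$, $\Gamma=S$ and $M\ge S^8B>0$, every algorithm has, on some instance with budget $B$,*
$$\mathbb E\operatorname{D-Regret}(M)\gtrsim(S^2B)^{1/3}M^{2/3}.$$

Both proofs are in Appendix C. They use the convention, shared with Ding et al., that each episode's policy is deterministic.

## 6 Risk control under the non-stationarity

**Explicit rates.** A risk measure is *coherent* if it is also superadditive and positively homogeneous (Artzner et al. 1999). Let $\phi(q)=1-\rho(\operatorname{Ber}(1-q))$ be the price it assigns to a unit loss of probability $q$.

**Corollary 6.1.** *For $t\in(0,1]$, the following hold up to constants and a factor $\log(2/t)$.*

*(a) If $\rho$ is coherent, then $\omega_\rho(t)$ equals*
$$H\sup_{0<q\le1}\phi(q)\min\{1,(t/q^2)^{1/3}\}.$$

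*(b) If $\rho(X)=\beta^{-1}\log\mathbb Ee^{\beta X}$, then $\omega_\rho(t)$ is at most $t^{1/3}(e^{2|\beta|H/3}-1)/|\beta|$, with equality for $t\le e^{-2|\beta|H}$.*

The proof is in Appendix D. For $\operatorname{CVaR}_\tau$, the mean of the lowest $\tau$-fraction of returns, $\phi(q)=\min\{1,q/\tau\}$. Part (b) shows that the exponent $2|\beta|H/3$ in the lower bound of Ding et al. is the correct one.

**Risk aversion can change the exponent of $M$.** By part (a), a coherent risk measure keeps the rate $M^{2/3}$ exactly when $\phi(q)\lesssim q^{2/3}$, up to logarithms. Consider the mean–semideviation $\mathbb EX-\|(\mathbb EX-X)_+\|_p$ of order $p\ge1$. It has $\phi(q)=q+(1-q)q^{1/p}$, so its modulus has order $Ht^{\min\{1/3,\,1/(2p)\}}$. The exponent changes at $p=3/2$. The classical choice $p=2$ gives the rate $M^{3/4}$ in Table 1.

**Why separation is possible.** At the resolution allowed by the drift, every risk measure is Lipschitz in the supremum norm of $\Phi\circ F$. Its Lipschitz constant also appears in its lower bound (Lemmas E.1 and E.2). A learner that controls its errors in this one norm therefore serves all risk measures at once.

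## 7 Conclusion and future work

One modulus governs the dynamic regret of risk-sensitive RL, and one risk-blind detector attains it without knowledge of the budget. Several questions remain. Our bounds are in expectation, and we do not claim optimality for $B<\sqrt{d/M}$ or in terms of $L$. We have not determined which risk measures pay the factor $\Gamma^{1/3}$. It would also be useful to identify when (2) is tractable, and to allow risk measures chosen in response to the learner's past.

## A Proof of Theorem 3.1

### A.1 Preliminaries

For laws $F,G$ on $[0,H]$, define
$$\psi_\rho(\sigma)=\sup\{\rho(G)-\rho(F):\ \Phi\circ G\le\Phi\circ F+\sigma\}.$$
Lemma E.2 shows that $\psi_\rho(\sigma)$ and $\omega_\rho(\sigma^3)$ agree up to a logarithm. Write $G\preceq_\epsilon F$ if $\Phi(G(x+\epsilon))\le\Phi(F(x))+\epsilon$ for all real $x$.

Fix a reference accuracy $\sigma\in(0,1]$, and set
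$$\kappa_m=\psi_{\rho_m}(\sigma)/\sigma,\qquad\Delta_m(\pi)=\operatorname{gap}_m(\pi)/\kappa_m.$$
By Lemma E.1, $0\le\Delta_m\le3$, and
$$G\preceq_\epsilon F\quad\Longrightarrow\quad\rho_m(G)-\rho_m(F)\le4\kappa_m(\epsilon+\sigma).\tag{3}$$

We prove the lemmas for both algorithms. A *run* is either an execution of Algorithm 1, or one epoch of Algorithm 2 continued to episode $M$ with alarms ignored. In Algorithm 1, only scale $k$ is active and every label equals $k$. Let $m_0$ be the first episode of the run.

Define the uncertainty and drift terms
$$e_m^{k,i}(\pi)=\mathbb E^{\pi,\theta^m}\sum_h\frac1{1+n_m^{k,i}(z_h)},\qquad W_m^k(\pi)=\Gamma\iota\sum_i2^{-i}e_m^{k,i}(\pi),\qquad b_m^k=\sum_i2^iB(I_m^{k,i}).$$
The sums range over $2^i\le T_k$, so they have at most $2N+1\le\iota$ terms. Level-$i$ windows have length $2^{-i}T_k$. Hence every $k$-block $J$ satisfies
$$\sum_{m\in J}b_m^k\le\iota T_kB(J).\tag{4}$$

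### A.2 Model prediction errors

**Lemma A.1.** *Given the history before $m_0$, with probability at least $1-M^{-3}$ the run is* good*, meaning that:*

*(a) every $\mathcal C_m^{k,i}$ contains a model within distance $B(I_m^{k,i}\cap[m_0,m])$ of $\theta^m$;*

*(b) for all $j\le k$ and every $k$-block $J$,*
$$\sum_{m\in J:\ j\text{ active}}W_m^k(\pi_m^j)\lesssim\iota^4d.$$

*Proof.* (a) Levels with $2^i>T_k$ have no data, so the claim is trivial for them. Fix any other triple $(k,i,m)$, a row $z$ and a successor $y$. Let $n_y$ count the transitions $z\to y$ in the relevant data. Let $\mu_y$ be the sum of $P_z^{m'}(y)$ over the episodes $m'$ of the visits to $z$ in those data.

For $|\lambda|\le1$ we have $e^\lambda-1\le\lambda+\lambda^2$, and therefore $\mathbb E\exp(\lambda(n_y-\mu_y)-\lambda^2\mu_y)\le1$. Apply Markov's inequality to each $\lambda\in\{\pm1,\pm2^{-1},\dots,\pm2^{-N}\}$, with failure probability $e^{-\iota}$ each. For all these $\lambda$ we obtain
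$$|n_y-\mu_y|\le|\lambda|\mu_y+\iota/|\lambda|.$$
If $\mu_y\le\iota$, this gives $|n_y-\mu_y|\le2\iota$. Otherwise it gives $|n_y-\mu_y|\le3\sqrt{\iota\mu_y}$. In both cases $(\sqrt{n_y}-\sqrt{\mu_y})^2\le9\iota$.

Summing over $y$ shows that the average of $P_z^{m'}$ over the visits satisfies the confidence constraint. On visited rows, take this average and $\widehat r_z$. On the other rows, take $\theta^m$. This model is within the stated distance of $\theta^m$.

(b) Fix $j\le k$ and a level-$i$ window. Define
$$Y_m=\mathbf 1\{j\text{ active},\ \xi_m=j\}\sum_h\frac1{1+n_m^{k,i}(z_h)}\in[0,H]$$
along the realized trajectory. Every contributing episode is stored at scale $k$. Thus $\sum_mY_m\le SAH(1+\ln M)$ over the window.

Let $\bar Y_m$ be the conditional mean of $Y_m$ just before the label is drawn. When $j$ is active, $\bar Y_m\ge e_m^{k,i}(\pi_m^j)/(N+1)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable $\exp(\sum_m(\bar Y_m/2-Y_m)/H)$ has mean at most one. So $\sum_m\bar Y_m\le2\sum_mY_m+2H\iota$, except with probability $e^{-\iota}$.

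The sum of $e_m^{k,i}(\pi_m^j)$ over the active episodes of the window is therefore $\lesssim\iota^2SAH$. A block has $2^i$ windows at level $i$, and summing over levels proves (b).

We used at most $3dM^4$ events, and $3dM^4e^{-\iota}=M^{-3}$. ∎

Sampling errors are small in Hellinger distance, while drift errors are small in $\ell_1$. To treat them together, define for $0<\gamma\le1/8$
$$D_\gamma(p,p')=\sum_y\min\Big\{|p_y-p'_y|,\ \gamma^{-1}\big(\sqrt{p_y}-\sqrt{p'_y}\big)^2\Big\}.$$
Part (b) of the next lemma uses the law of total variance, as in Azar et al. (2017).

**Lemma A.2.** *(a) $D_\gamma(p,p'')\le8D_\gamma(p,p')+8D_\gamma(p',p'')$.*

*(b) Fix a policy, transition kernels $P,Q$, and a function $f$ of the trajectory with values in $[0,1]$. If $p=\mathbb E_Pf$, then*
$$|\mathbb E_Qf-p|\le2\gamma\bar p+4\,\mathbb E_P\sum_hD_\gamma(P_{z_h},Q_{z_h}).$$

*Proof.* (a) In terms of square roots $u,w$, a summand equals $|u-w|\min\{u+w,|u-w|/\gamma\}$. Given a third value $v\ge0$, assume by symmetry that $|u-w|\le2|u-v|$. Then $u+w\le2u+2|u-v|\le4(u+v)$. So the summand for $(u,w)$ is at most eight times that for $(u,v)$.

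(b) Consider one row, and a function $V$ of the successor with values in $[0,1]$. Put $v_y=V(y)-P_zV$ and $\delta_y=|\sqrt{P_z(y)}-\sqrt{Q_z(y)}|$. Then
$$|Q_z(y)-P_z(y)||v_y|\le2\delta_y\sqrt{P_z(y)}\,|v_y|+\delta_y^2\le\gamma P_z(y)v_y^2+2\delta_y^2/\gamma.$$
The left side is also at most $|Q_z(y)-P_z(y)|$. Hence
$$|(Q_z-P_z)V|\le\gamma\operatorname{Var}_{P_z}(V)+2D_\gamma(P_z,Q_z).\tag{5}$$

Let $V_h$ be the expected value of $f$ when the history up to $s_h$ is continued under $Q$. Let $U_h=P_{z_h}V_{h+1}$ and $R=\mathbb E_P\sum_h|V_h-U_h|$. Telescoping gives $|V_1-p|\le R$, and also
$$\mathbb E_P\sum_h\operatorname{Var}_{P_{z_h}}(V_{h+1})=\mathbb E_Pf^2-V_1^2+\mathbb E_P\sum_h(V_h^2-U_h^2)\le p-p^2+4R.$$
By (5), $R\le\gamma\bar p+4\gamma R+2\,\mathbb E_P\sum_hD_\gamma(P_{z_h},Q_{z_h})$. Rearrange, using $4\gamma\le1/2$. ∎

### A.3 Value difference bounds

Call level $i$ *resolved* at scale $k$ if $4^i\sigma_k\le1/8$. Such a level has $2^i\le T_k$. By (1), the unresolved levels have total range $\sum_i\Phi_i(1)\le22\sigma_k$.

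**Lemma A.3.** *Let $i$ be resolved and $\gamma=4^i\sigma_k$. If $|p-p'|\le2\gamma\bar p+\eta$ with $\eta\ge0$, then $|\Phi_i(p)-\Phi_i(p')|\le4\sigma_k+2^i\eta$.*

*Proof.* If $\bar p\le2\cdot8^{-i}$, use that $\Phi_i$ is $2^i$-Lipschitz. Otherwise, $p$ is at distance at least $\bar p/2\ge2\gamma\bar p$ from $\Lambda_i$. The interval between $p$ and $p'$ then meets $\Lambda_i$ in measure at most $\eta$. ∎

**Lemma A.4.** *In a good run, fix $m$, a policy $\pi$ and scales $j\le k$, with $g_m^{k,k}=0$. Put*
$$\epsilon_1=\iota\sigma_k+b_m^k,\qquad\epsilon_2=\epsilon_1+g_m^{j,k}+\frac{W_m^k(\pi)}{\sigma_k},\qquad\epsilon_3=\epsilon_2+\frac{W_m^j(\pi)}{\sigma_k}.$$
*For a universal constant $C$,*
$$\text{(i) }F_m^\pi\preceq_{C\epsilon_1}\widetilde F_m^{k,\pi},\qquad\text{(ii) }F_m^\pi\preceq_{C\epsilon_2}\widetilde F_m^{j,\pi},\qquad\text{(iii) }\widetilde F_m^{j,\pi}\preceq_{C\epsilon_3}F_m^\pi.$$

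*Proof.* Fix a level $i$ resolved at scale $k$, and let $\gamma=4^i\sigma_k$. Take $\theta_1\in\mathcal C_m^{k,i}$ from Lemma A.1(a). Let $\theta_2\in\mathcal C_m^{k,i}$ and $\theta_3\in\mathcal C_m^{j,i}$ be a closest pair, and let $\theta=(P,r)\in\mathcal C_m^{j,i}$ be arbitrary.

Write $\delta=\|\theta^m-\theta_1\|+\|\theta_2-\theta_3\|=\sum_h\delta_h$, where $\delta_h$ collects the terms of step $h$. Set
$$u_z=\frac{72\Gamma\iota}{\gamma}\Big(\frac1{1+n_m^{k,i}(z)}+\frac1{1+n_m^{j,i}(z)}\Big).$$
Two members of one confidence set have $D_{\rm H}^2\le72\Gamma\iota/(1+n)$ on a row with count $n$. If $n\ge1$, they also have the same reward there. Applying Lemma A.2(a) along the chain $\theta^m,\theta_1,\theta_2,\theta_3,\theta$ gives, for each row $z$ of step $h$,
$$D_\gamma(P_z^m,P_z)\le64(\delta_h+u_z),\qquad\text{and}\qquad|r_z^m-r_z|\le\delta_h\ \text{ whenever }u_z<1.$$

Let $\eta=\delta+\mathbb E^{\pi,\theta^m}\sum_hu_{z_h}$, and let $G$ be the return law of $\pi$ under $(P^m,r)$. The probability of visiting a row with $u_z\ge1$ is at most $\eta$. Therefore
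$$F_m^\pi(x+\delta)-\eta\le G(x)\le F_m^\pi(x-\delta)+\eta.$$
Apply Lemma A.2(b) to the conditional probability, given the trajectory, that the return under rewards $r$ exceeds $x$. It gives $|F^{\pi,\theta}(x)-G(x)|\le2\gamma\overline{G(x)}+256\eta$. With Lemma A.3, we obtain
$$\Phi_i(F_m^\pi(x+\delta))-\chi_i\le\Phi_i(F^{\pi,\theta}(x))\le\Phi_i(F_m^\pi(x-\delta))+\chi_i,\tag{6}$$
where $\chi_i=4\sigma_k+257\cdot2^i\eta\ge\delta$.

Since $2^i/\gamma=2^{-i}/\sigma_k$, the sum of $\chi_i$ over resolved levels is $\lesssim\epsilon_3$. For (iii), take the supremum over $\theta$ in the right inequality of (6) and sum over levels. By monotonicity in $x$, each shift $\delta$ may be replaced by the common larger shift $C\epsilon_3$. The unresolved levels add at most $22\sigma_k$.

For (ii), use the left inequality with $\theta=\theta_3$. The last link of the chain is then absent, so the term with $n^{j,i}_m$ can be dropped from $u_z$. For (i), use the left inequality with $\theta=\theta_1$. Only the first link remains, so we may take $\delta=\|\theta^m-\theta_1\|$ and $u_z=0$. ∎

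**Lemma A.5.** *In a good run, if $j\le k$ and $\sigma_k\ge\sigma$, then for a universal constant $C_0$,*
$$\Delta_m(\pi_m^j)\le C_0\Big(\iota\sigma_k+b_m^k+g_m^{j,k}+\frac{W_m^k(\pi_m^k)+W_m^k(\pi_m^j)+W_m^j(\pi_m^j)}{\sigma_k}\Big).$$

*Proof.* Drop the index $m$, and let $\pi^*$ be optimal. Consider the sequence of laws
$$F^{\pi^*},\quad\widetilde F^{k,\pi^*},\quad\widetilde F^{k,\pi^k},\quad F^{\pi^k},\quad\widetilde F^{j,\pi^k},\quad\widetilde F^{j,\pi^j},\quad F^{\pi^j}.$$
By (2), $\rho_m$ does not decrease at the second or fifth step. Its decrease at the other four steps is bounded by (3) and Lemma A.4. In order, we use (i), then (iii) with both scales equal to $k$, then (ii), then (iii). ∎

### A.4 Proof of Theorem 3.1

Take $\sigma=(dB/M)^{1/3}$, so that $\sigma\le\sigma_k\le2\sigma$. In a good run, apply Lemma A.5 with $j=k$, together with (4) and Lemma A.1(b). This gives
$$\sum_m\Delta_m(\pi_m)\lesssim\iota M\sigma_k+\iota T_kB+4^k\iota^4d/\sigma_k\lesssim\iota^4M\sigma.$$
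Runs that are not good add at most $3M^{-2}$ in expectation. Multiply by $\psi_\rho(\sigma)/\sigma$ and apply Lemma E.2. ∎

## B Proof of Theorem 4.1

### B.1 Preliminaries

If $\sigma_*>1$, Lemmas E.1 and E.2 give $\omega_{\rho_m}(\sigma_*^3)\gtrsim H$, and the theorem is trivial. Otherwise, use the reference accuracy $\sigma=\sigma_*$. Let $k_0$ be the least scale with $\sigma_{k_0}\ge\sigma_*$. Then $\sigma_{k_0}\le2\sigma_*$ and
$$\min\{L,\ B/\sigma_{k_0}\}\le4^{k_0}.\tag{7}$$
Put $k_*=\min\{N,\ k_0+\lceil\log_2\iota\rceil\}$, so that $\sigma_{k_*}\le4\iota\sigma_*$.

We generate each epoch by drawing its whole run with fresh randomness and cutting the run at its first alarm. This gives the law of Algorithm 2, because the environment is fixed in advance and data are erased between epochs.

### B.2 Number of epochs

**Lemma B.1.** *With probability at least $1-2M^{-2}$, all runs are good and every epoch has $c\le k_*$.*

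*Proof.* There are at most $M$ runs, so all are good with probability at least $1-M^{-2}$. Assume this, and assume $k_*<N$, since $c\le N$ always holds.

Windows are nested, so Lemma A.1(a) has two consequences. An alarm requires a model change within its epoch. Also, $g_m^{j,k}\le2b_m^c$ for $c\le j<k$.

Passing beyond $c=k_*$ requires $3\cdot4^{k_*}$ alarms while $c=k_*$. If $L\le4^{k_0}$, this is impossible. Otherwise $B\le4^{k_0}\sigma_{k_0}$ by (7).

In that case, let $c=k_*$. For $k>c$, call a $k$-block $J$ *suspect* if $2\sum_{m\in J}b_m^c>T_k\sigma_k$. This property is deterministic. Each alarm is raised in a distinct suspect block whose coin succeeded. By (4), there are at most $2\iota T_cB/(T_k\sigma_k)$ suspect $k$-blocks.

The coin of each block is tossed at most once. The number of successes on suspect blocks while $c=k_*$ is therefore dominated by a sum of independent Bernoulli variables with mean at most
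$$\sum_{k>c}2^{c-k}\,\frac{2\iota T_cB}{T_k\sigma_k}\le\frac{2N\iota B}{\sigma_c}\le\iota^24^{k_0}\le4^{k_*}.$$
By Chernoff's bound, this sum reaches $3\cdot4^{k_*}$ with probability at most $\exp(-4^{k_*})\le M^{-2}$. ∎

### B.3 Regret within an epoch

Fix a scale $j$, and put $k_j=\min\{N,\max\{j+1,k_*\}\}$. In the run of an epoch, define
$$x_m=\mathbf 1\{j\text{ active at }m\}\,\big(\Delta_m(\pi_m^j)-C_0W_m^j(\pi_m^j)/\sigma_{k_j}\big)_+,$$
with $x_m=0$ before the run starts. For a large universal constant $C_1$, let
$$\Theta_k=C_1\iota^4T_k\sigma_k=C_1\iota^42^{-k}\sqrt{dM}.$$

For $k\ge k_j$, call a $k$-block $J$ *heavy* if $\sum_{m\in J}x_m>\Theta_k$. No $N$-block is heavy, because $x_m\le3$. So a heavy block has $k>j$, and scale $j$ is active on its part within the run. Call $J$ *testable* if it starts at or after $m_0$ and $B(J)\le\sigma_k$.

**Lemma B.2.** *For each $k\ge k_j$, there is a random variable $Y\ge0$ with mean at most $2^{k-c}$, given the history before the epoch, that has the following property. If the run is good, at most $Y$ testable heavy $k$-blocks meet the epoch.*

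*Proof.* We may assume $c\le j<k$, since otherwise no $k$-block is heavy.

Suppose that the run is good and scale $k$ is active on a testable heavy block $J$. If $\sum_{m\in J}g_m^{j,k}\le T_k\sigma_k$, then Lemma A.5, (4) and Lemma A.1(b) give
$$\sum_{m\in J}x_m\lesssim\iota T_k\sigma_k+\iota^4d/\sigma_k\lesssim\iota^4T_k\sigma_k.$$
For large $C_1$, this contradicts heaviness. Hence the epoch ends no later than the end of $J$.

Episodes with label at most $j$ are played by scales at most $j$, and those scales use only such episodes. By induction on $m$, the sequence $(x_m)$ is a function of the labels, the coins of scales at most $j$, and the transition noise. The list of testable heavy $k$-blocks is therefore independent of the coins of scale $k$.

Let $Y$ be the position in this list of the first block whose coin succeeds, or the length of the list if none does. Then $Y$ is dominated by a geometric variable with mean $2^{k-c}$. ∎

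### B.4 Proof of Theorem 4.1

The complement of the event in Lemma B.1 contributes at most $6/M$ to $\mathbb E\sum_m\Delta_m(\pi_m)$. All counts and expectations below are restricted to that event. On it there are fewer than $4^{k_*+1}$ epochs.

Fix $j$. A *top block* of an epoch is a $k_j$-block containing an episode of the epoch at which $j$ is active. We use a Calderón–Zygmund stopping argument. Starting from the top blocks, repeatedly split each heavy block that meets the epoch into its four sub-blocks. Every final block meeting the epoch is not heavy, and is either a top block or a child of a split block. Since $4\Theta_{k+1}=2\Theta_k$,
$$\sum_{m\in\text{epoch}}x_m\le\Theta_{k_j}\,\#\{\text{top blocks}\}+\sum_{k\ge k_j}2\Theta_k\,\#\{\text{heavy }k\text{-blocks meeting the epoch}\}.\tag{8}$$

By Lemma A.1(b), the terms subtracted in $x_m$ sum to $\lesssim\iota^4d/\sigma_{k_j}\lesssim\Theta_{k_j}$ on each $j$-block. Each active $j$-block meeting the epoch contains a top block. Up to a constant, the right side of (8) thus also bounds the sum of $\Delta_m(\pi_m^j)$ over the episodes of the epoch at which $j$ is active. We now sum the counts over epochs.

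**Top blocks.** If $j\le k_*$, then $k_*\le k_j\le k_*+1$, and there are at most $4^{k_j}+4^{k_*+1}$ top blocks. If $j>k_*$, each of the $4^j$ blocks of scale $j$ is activated at most once, with probability at most $2^{k_*-j}$. It contains at most four top blocks. In both cases the expected count is $\lesssim2^{k_j+k_*}$.

**Heavy $k$-blocks.** At most one per epoch starts before the epoch does. By (7), at most $4^{k_0}$ others, over all epochs, have $B(J)>\sigma_k$. The rest are testable. By Lemma B.2, their expected number is at most
$$\sum_{c\le k_*}3\cdot4^c\,2^{k-c}\le6\cdot2^{k+k_*}.$$
As $k\ge k_*$, the total expected count is $\lesssim2^{k+k_*}$.

Finally, $2^{k+k_*}\Theta_k=C_1\iota^4M\sigma_{k_*}$ for every $k$. Gaps are nonnegative, and the policy played is always proposed by an active scale. Summing over $j$ and $k$ gives
$$\mathbb E\sum_m\Delta_m(\pi_m)\lesssim\iota^6M\sigma_{k_*}\lesssim\iota^7M\sigma_*.$$
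Divide by $\sigma_*$, and use $\psi_{\rho_m}(\sigma_*)\lesssim\iota\,\omega_{\rho_m}(\sigma_*^3)$ from Lemma E.2. ∎

## C Proofs of Theorems 5.1 and 5.2

### C.1 Proof of Theorem 5.1

**The MDP.** We use the waiting-state construction of Domingues et al. (2021). Let $\ell$ be the largest power of two with $2\ell+3\le S$. The agent waits at $s_1$ and leaves at a step of its choice, no later than $\lfloor H/4\rfloor$. It then descends a deterministic binary tree with $\ell$ leaves. By step $H/2$ it takes an action at a leaf, and moves at random to one of three absorbing states. All rewards are zero, and absorbing state $y$ has terminal law $\nu_y$.

Each policy thus selects one of $K=\lfloor H/4\rfloor\ell A\asymp SAH$ rows, which we call arms. Note that $K\ge4$.

Let $t'=KB/(128M)\asymp t$. By Lemmas E.1 and E.2, there are laws $\nu_1,\nu_2,\nu_3$ and probability vectors $p,p'$ with $D_{\rm H}^2(p,p')\|p-p'\|_1\le t'$ and
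$$\Delta:=\rho\Big(\sum_yp'_y\nu_y\Big)-\rho\Big(\sum_yp_y\nu_y\Big)\gtrsim\frac{\omega_\rho(t)}{\log(2/t)}.$$

**The drift.** Write $D=D_{\rm H}(p,p')$ and $T=\min\{M,\max\{1,\lfloor K/(32D^2)\rfloor\}\}$. Use $\lfloor M/T\rfloor$ segments of length $T$, and keep the last model in any leftover episodes. In each segment, one independently and uniformly chosen arm has transition law $p'$. The other arms have law $p$.

If $T=M$, there is no variation. If $T<M$, then $T\ge K/(64D^2)$, so the variation is at most $2\|p-p'\|_1M/T\le128Mt'/K=B$.

**The regret.** Condition on the history before a segment, and put $n_0=\lfloor2T/K\rfloor$. Then $n_0\le T/2$ and $n_0D^2\le1/16$. Let $E_v$ be the event that arm $v$ is played at most $n_0$ times in the segment. If all arms had law $p$, Markov's inequality would give $K^{-1}\sum_v\Pr(E_v)\ge1/2$.

The event $E_v$ depends on the outcomes of arm $v$ only through the first $n_0$ of them. Giving that arm the law $p'$ therefore changes $\Pr(E_v)$ by at most $\sqrt{n_0}\,D\le1/4$. With probability at least $1/4$, the good arm is thus missed in at least $T/2$ episodes.

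Each segment has expected regret at least $T\Delta/8$, and the total is at least $M\Delta/16$. Some fixed sequence of good arms gives at least this average. ∎

### C.2 Proof of Theorem 5.2

**The risk measure.** Take
$$\rho=\min\big\{\operatorname{CVaR}_{1/2},\ \tfrac12\mathbb E+\tfrac12\operatorname{CVaR}_{1/5}\big\}.$$
It is coherent and has $\phi(q)\le3q$. By (10) below and Lemma E.2, $\omega_\rho(t)\lesssim t^{1/3}$.

Let $w_0=1/2+1/(4S^2)$. For $w\in[0,1]$, define a law $\nu_w$ on $\{0,1,2\}$ by
$$\nu_w(\{0\})=\frac1{10}+\frac{w-w_0}{20},\qquad\nu_w(\{0,1\})=\frac25-\frac{w-w_0}{10}.$$
Then $\nu_w=(1-w)\nu_0+w\nu_1$. The two terms defining $\rho$ equal $1\pm(w-w_0)/10$, so $\rho(\nu_w)=1-|w-w_0|/10$.

**The MDP.** Set $\epsilon=\frac14(S^2B/M)^{1/3}\le1/(4S^2)$. All rewards are zero. Step 1 leads to a uniformly random state $u$. Whatever the action, step 2 leads to state $y$ with probability $(1+\epsilon v_{u,y})/S$. The signs $v_{u,y}\in\{\pm1\}$ come in opposite pairs: $v_{u,2l-1}=-v_{u,2l}$. At step 3, the action selects the terminal law $\nu_0$ or $\nu_1$.

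A policy is described by the set $Y$ of cells $(u,y)$ at which it selects $\nu_1$. Its return law is $\nu_w$ with
$$w=S^{-2}\Big(|Y|+\epsilon\sum_{(u,y)\in Y}v_{u,y}\Big).$$
Let $Y^*=\{v=1\}$. If $|Y|=S^2/2$, then $w\le w_0$, and the loss relative to $Y^*$ is exactly $\epsilon|Y\triangle Y^*|/(10S^2)$. Otherwise $|w-w_0|\ge3/(4S^2)-\epsilon/2$, and the loss is at least $1/(20S^2)\ge\epsilon/10$. In both cases the gap is at least $\epsilon|Y\triangle Y^*|/(10S^2)$.

**The regret.** Redraw the sign pairs independently and uniformly every $T=\min\{M,\lfloor S^2/(16\epsilon^2)\rfloor\}$ episodes. If $T<M$, the variation is at most $2\epsilon M/T\le64\epsilon^3M/S^2=B$. If $T=M$, it is zero.

We apply Assouad's argument. Flipping one pair changes the law of $(u,y)$ by at most $4\epsilon^2/S^2$ in squared Hellinger distance. It therefore changes the law of a segment's observations by at most $1/2$ in total variation. In every episode, each cell belongs to $Y\triangle Y^*$ with probability at least $1/4$. The expected regret is at least $M\epsilon/40$. ∎

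## D Proof of Corollary 6.1

By Lemma E.2, it suffices to estimate $\psi_\rho(\sigma)$ for $\sigma=t^{1/3}$. From (1),
$$\Phi(p)-\Phi(p')\le\sigma\quad\Longrightarrow\quad p-p'\le2\sigma p^{1/3}.\tag{9}$$
We also have $\Phi(1-p)=\Phi(1)-\Phi(p)$ and $\Phi(q)\le3q^{2/3}$.

**Part (a).** A law-invariant coherent risk measure on bounded random variables is an infimum of mixtures of $\operatorname{CVaR}_\tau$, $\tau\in(0,1]$ (Kusuoka 2001; Jouini et al. 2006). Thus, for laws on $[0,H]$,
$$\rho(F)=H-\sup_{f\in\mathcal F}\int_0^Hf(1-F(x))\,dx.$$
Here each $f\in\mathcal F$ is concave and nondecreasing, with $f(0)=0$ and $f(1)=1$. In particular, $\phi=\sup_{f\in\mathcal F}f$.

Suppose that $\Phi\circ G\le\Phi\circ F+\sigma$, and put $p=1-F(x)$ and $p'=1-G(x)$. If $p>p'$, concavity and (9) give
$$f(p)-f(p')\le f(p)\frac{p-p'}p\le\phi(p)\min\{1,2\sigma p^{-2/3}\}.$$
Integrating over $x$ bounds $\psi_\rho(\sigma)$ from above. Conversely, compare the constant $H$ with $H\cdot\operatorname{Ber}(1-q)$. Lemma E.1 gives $H\phi(q)\le(1+3q^{2/3}/\sigma)\psi_\rho(\sigma)$. Hence
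$$\psi_\rho(\sigma)\asymp H\sup_q\phi(q)\min\{1,\sigma q^{-2/3}\}.\tag{10}$$

**Part (b).** By the reflection $X\mapsto H-X$, we may assume $\beta>0$. Put $R=e^{\beta H}-1$ and $Y_F=\mathbb E_Fe^{\beta X}=1+\int_0^H\beta e^{\beta x}F(x)\,dx$. If $\Phi\circ G\le\Phi\circ F+\sigma$, then (9) and Hölder's inequality give
$$1-\frac{Y_F}{Y_G}\le2\sigma R^{2/3}\frac{(Y_G-1)^{1/3}}{Y_G}\le\sigma R',\qquad R':=2\min\{R,R^{2/3}\}\asymp e^{2\beta H/3}-1.$$
Thus $\psi_\rho(\sigma)\le-\beta^{-1}\log(1-\sigma R')$ for small $\sigma$. For general $\sigma$, use $\psi_\rho(\sigma)\le n\psi_\rho(\sigma/n)$ and let $n\to\infty$. This gives $\psi_\rho(\sigma)\le\sigma R'/\beta$.

If $\sigma\le e^{-2\beta H/3}$, take $p=e^{-\beta H}/4$ and $\delta=\sigma p^{1/3}/4\le p$. Then $\Phi(p+\delta)-\Phi(p)\le\sigma$. The risks of $H\cdot\operatorname{Ber}(p+\delta)$ and $H\cdot\operatorname{Ber}(p)$ differ by
$$\beta^{-1}\log\Big(1+\frac{\delta R}{1+pR}\Big)\asymp\frac{\delta R}\beta\asymp\frac{\sigma R'}\beta.\qquad∎$$

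## E Auxiliary lemmas

**Lemma E.1.** *The function $\psi_\rho$ is nondecreasing and subadditive. For $\sigma\in(0,1]$ and $\epsilon\ge0$,*
$$\psi_\rho(\epsilon)\le(1+\epsilon/\sigma)\psi_\rho(\sigma)\qquad\text{and}\qquad\psi_\rho(\sigma)\ge H\sigma/3.$$
*If $G\preceq_\epsilon F$, then $\rho(G)-\rho(F)\le\epsilon+\psi_\rho(\epsilon)$.*

*Proof.* Monotonicity is clear. For subadditivity, insert the intermediate law whose survival function on $[0,H)$ is $\Phi^{-1}(\min\{\Phi\circ F+\sigma,\Phi(1)\})$. The first inequality follows. The second follows from the first, because $\psi_\rho(2)=H$.

For the last claim, let $X\sim G$, and let $G'$ be the law of $(X-\epsilon)_+$. Then $\Phi\circ G'\le\Phi\circ F+\epsilon$ and $\rho(G)\le\rho(G')+\epsilon$. ∎

Let $\omega_\rho^\circ(t)$ be the supremum of $|\rho(\sum_yp_y\nu_y)-\rho(\sum_yp'_y\nu_y)|$ over laws $\nu_1,\nu_2,\nu_3$ on $[0,H]$ and probability vectors $p,p'$ with $D_{\rm H}^2(p,p')\|p-p'\|_1\le t$.

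**Lemma E.2.** *For $\sigma\in(0,1]$,*
$$\omega_\rho^\circ(\sigma^3)\le\omega_\rho(\sigma^3)\le2\psi_\rho(\sigma)\lesssim\log(2/\sigma)\,\omega_\rho^\circ(\sigma^3).$$

*Proof.* The first inequality is data processing.

For the second, let $p\le p'$ be the probabilities that two laws $\mu,\mu'$ assign to one event. By (1) and Hölder's inequality,
$$\Phi(p')-\Phi(p)\le(p'-p)^{1/3}\Big(\int_p^{p'}\big(u^{-1/2}+(1-u)^{-1/2}\big)\,du\Big)^{2/3}\le\big(4\|\mu-\mu'\|_1D_{\rm H}^2(\mu,\mu')\big)^{1/3}.$$
Here we used $p'-p\le\|\mu-\mu'\|_1/2$, and bounded the integral by $2\sqrt2\,D_{\rm H}(\mu,\mu')$. Hence $\omega_\rho(\sigma^3)\le\psi_\rho(2\sigma)\le2\psi_\rho(\sigma)$.

For the third, put $s=\sigma/8$, and suppose that $\Phi\circ G\le\Phi\circ F+s$. Replacing $G$ by $\max\{F,G\}$, we may assume $G\ge F$. Interpolate by
$$F_u=\max\{F,\min\{G,u\}\},$$
so that $F_0=F$ and $F_1=G$. Let $q\le1/4$ be the power of two in $[(3s)^{3/2},2(3s)^{3/2})$. Cut $[0,1]$ at the points
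$$q,\ 2q,\ 4q,\ \dots,\ 1/2,\ \dots,\ 1-2q,\ 1-q.$$
There are $\lesssim\log(2/\sigma)$ pieces, and $\psi_\rho(\sigma)\le8\psi_\rho(s)$. It therefore suffices to show that each piece $[u,u']$ satisfies
$$\rho(F_{u'})-\rho(F_u)\le\omega_\rho^\circ(\sigma^3).$$
Observe that wherever $F_u$ and $F_{u'}$ differ, both lie in $[u,u']$.

**End pieces.** Here $u'-u=q$. By the observation, the inverse survival functions of the two laws agree outside $[u,u']$. The laws are thus mixtures of three common components, with weights $(q,0,1-q)$ and $(0,q,1-q)$. For these weights, $D_{\rm H}^2\|\cdot\|_1=4q^2\le432s^3\le\sigma^3$.

**Interior pieces.** Let $\ell=u'-u\ge q$. Then $[u-\ell,u'+\ell]\subseteq[0,1]$, and $\bar p\le2\ell$ on $[u,u']$. By (1),
$$F_{u'}-F_u\le\delta:=3s\ell^{1/3}\le\ell.$$
Let $Q(v)=\inf\{x:F_u(x)\le v\}$, so that $Q(v)>x$ exactly when $v<F_u(x)$. If $V$ is uniform on $[0,1]$, then $Q(V)\sim F_u$.

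Let $V'$ have density $1+\delta/\ell$ on $[u-\ell,u]$, density $1-\delta/\ell$ on $[u',u'+\ell]$, and density $1$ elsewhere on $[0,1]$. Then $\Pr(V'<p)\ge p$ for all $p\in[0,1]$, and $\Pr(V'<p)=p+\delta$ for $p\in[u,u']$. Hence $Q(V')$ stochastically dominates $F_{u'}$.

The laws of $Q(V)$ and $Q(V')$ are mixtures of three common components, with weights $(\ell,\ell,1-2\ell)$ and $(\ell+\delta,\ell-\delta,1-2\ell)$. For these weights,
$$D_{\rm H}^2\,\|\cdot\|_1\le4\delta^3/\ell=108s^3\le\sigma^3.$$
Monotonicity of $\rho$ completes the proof. ∎
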